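# When Trees Lose to the Checker-Board

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree sampling splits a grid Markov random field (MRF) into two trees and resamples each exactly given the other. We determine how much slower than checker-board sampling it can be in total variation. For every two-tree partition of a large $N$-node square grid, we construct an MRF with a bounded number of states per node on which the checker-board sampler, and every fixed-order single-site Gibbs sampler, mixes in 14 sweeps, while tree sampling needs $2^{\Omega(N)}$ sweeps. A variant defeats tree sampling from a uniformly random start, with single-site mixing time $O(\log N)$. The potentials depend on the partition and vary from edge to edge, and their logarithms are exponentially large. When the log-potentials are bounded by $\beta$, with $C\log^2N\le\beta\le2^{cN}$, we show that the worst slowdown is of order $\beta N$, up to a factor $\log(\beta N)$. A general upper bound also shows that the order of the exponent in the first example is optimal.

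## 1 INTRODUCTION

Exact inference on subgraphs is a popular way to accelerate MCMC. Hamze and de Freitas (2004) proposed alternating between two trees that partition a grid MRF, and Selby (2014) studied related samplers with blocks of larger treewidth. Hamze and de Freitas compare their tree sampler (TS) with the checker-board sampler (CB) through maximal correlation, mutual information and the variance of Rao-Blackwellised terms. All three are computed at stationarity. We ask how far such a comparison extends to the time needed to *reach* stationarity, and find that TS can lose by a factor exponential in the number of nodes.

Blocking is known to worsen the asymptotic rate in some Gaussian examples (Roberts and Sahu 1997), although blocked samplers inherit a spectral gap from the full Gibbs sampler (Mak and Hobert 2026). Holroyd (2011) gave small examples in which an extra update increases the distance to equilibrium. Changing the scan order can change the mixing time by polynomial factors (Roberts and Rosenthal 2015, He et al. 2016). Gaitonde and Mossel (2024) compare scans up to polynomial factors and a factor $\log(1/\pi_{\min})$, and ask whether the latter can be removed. We show that, for TS against CB, almost all of this factor is needed. We know of no earlier example with bounded degree and alphabet in which blocking turns a constant mixing time into an exponential one.

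Two ideas in our construction have precedents. Ding and Peres (2013) and Hermon (2018) separated the mixing times of comparable random walks on weighted graphs by arranging that one walk misses a shortcut which the other takes. Chains of gadgets with geometrically growing weights are the usual source of exponentially long ascents in local search (Kaznatcheev, Cohen and Jeavons 2020). They can also trap a greedy method on instances that other methods solve quickly (Kaznatcheev and Vazquez Alferez 2025).

Our main new component is a local *watchdog*, which opens a shortcut to equilibrium when the variable next to it stops moving. Single-site samplers get stuck at once, whatever their initial state, and so take the shortcut. Tree updates keep an exponentially long-running clock in motion, and the shortcut stays closed.

## 2 CLOCKWORK MRFS

### 2.1 MODEL SPECIFICATION

We work on the $n\times n$ grid, with $N=n^2$ nodes. After the observations are absorbed into the node potentials, the target is

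$$\pi(x)\propto\prod_i\phi_i(x_i)\prod_{ij}\psi_{ij}(x_i,x_j)$$

on a finite product space $\Omega$. All potentials are positive. The MRF has *strength* $\beta$ if every $|\log\phi_i|$ and $|\log\psi_{ij}|$ is at most $\beta$.

A *two-tree partition* $(W_1,W_2)$ splits the nodes into two sets that each induce a tree; two interlocking combs are an example. We compare three samplers.

- A sweep of TS resamples $x_{W_1}$ given $x_{W_2}$, and then $x_{W_2}$ given $x_{W_1}$.
- A sweep of CB does the same with the colour classes $(V_1,V_2)$ of the grid.
- A sweep of the plain Gibbs sampler (PG) resamples single nodes in an arbitrary fixed order. CB is a special case.

The mixing times $t_{TS},t_{CB},t_{PG}$ are the least $t\ge1$ such that, from every initial state, the law after $t$ sweeps is within $1/4$ of $\pi$ in total variation. The letters $c,C$ denote positive absolute constants.

We build MRFs from *registers*, which are finite variables placed on grid nodes. The state of a node is the tuple of its registers, and each node holds a bounded number of them. Some pairs of registers on adjacent nodes are joined by an edge, and only these pairs interact. Updating a node therefore updates its registers independently. Likewise, the update of $W_1$ or $W_2$ factorises over the connected components of the registers in that set.

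### 2.2 THE CONSTRUCTION

**Layout.** Call a node of $W_1$ *exposed* if it has a neighbour in $W_2$. No unit square lies inside one tree. Hence $|W_1|\ge\lfloor n/2\rfloor^2$, and of any two adjacent nodes of $W_1$ at least one is exposed.

Start at an exposed node and walk around the tree $W_1$, traversing each edge twice. Cut the walk at every visit to an exposed node. This gives $M$ *pieces* of one or two edges each, where $cN\le M\le2N$. Piece $j$ runs from a node $e_{j-1}$ to a node $e_j$. Choose a neighbour $e_j'\in W_2$ of each $e_j$.

**Wheels.** A *heavy wheel* is a path of two or three registers laid along a piece. A *light wheel* is a single register at some $e_j'$. A *train* is a sequence of wheels $1,\dots,L$ laid along consecutive pieces, with the odd wheels heavy and the even wheels light. *Link* $i$ is an edge from the last register of wheel $i$ to the first register of wheel $i+1$. Link $L$ instead ties wheel $L$ to the constant $0$.

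Each link has a ratio $\rho_i\in\{1,2\}$ and a weight $w_i$, where

$$w_1=1,\qquad w_{i+1}=\rho_iw_i+1. \tag{1}$$

**Watchdogs.** Some heavy wheels are *watched*. Let $a$ and $b$ be the first two registers of such a wheel. Its watchdog has a register $u$ on a node of $W_2$ next to $a$, a register $v$ on the same node as $a$, and edges $au$ and $uv$.

We also allow a few extra edges, called *fuses*. Each joins a light wheel to a register of a heavy wheel. All degrees will be bounded.

**States.** Wheel registers and the registers $v$ take values in $\mathbb Z_{10}\cup\{\dagger\}$. Each $u$ takes values in $\mathbb Z_{10}\times\{\text{idle},\text{ready},\text{alarm}\}$, and the second coordinate is its *mode*. The *phase* $\bar z$ of a register $z$ is its value in $\mathbb Z_{10}$, with $\dagger$ read as $0$.

A register is *dead* if it equals $\dagger$ or is in alarm mode, and *alive* otherwise. Let $x^\dagger$ be the configuration in which every register is dead and has phase $0$.

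If link $i$ runs from $z$ to $z'$, its *slack* $s_i$ is the element of $\{-1,0,1,2\}$ congruent to $\bar z-\rho_i\bar z'$ modulo 10. If there is none, the link is *broken* and we put $s_i=0$. A watchdog is *in step* if $\bar a=\bar u$, or if $u$ is ready and $\bar a=\bar u+1$. Define $\eta(u,v)$ by the following table.

| mode of $u$ | idle | ready | alarm |
|---|---|---|---|
| $\bar v=\bar u$ | $-1$ | $1$ | $2$ |
| $\bar v\ne\bar u$ | $0$ | $0$ | $-1$ |

**Potentials.** We use four integer scores:

$$\begin{aligned}
S_0&=3\sum_{\text{links}}w_is_i+\sum_{\text{watchdogs}}\big(\eta(u,v)-2\cdot\mathbb I[\bar a\ne\bar u]\big),\\
S_1&=-\#\{\text{broken links}\}-\#\{\text{watchdogs out of step}\},\\
S_2&=-\#\{\text{edges inside heavy wheels whose ends differ in phase}\},\\
S_3&=5\,\#\{\text{edges with both ends dead}\}-4\,\#\{\text{registers equal to }\dagger\}.
\end{aligned}$$

In $S_2$ the first edge of each heavy wheel is counted twice. In $S_3$ all edges count, including fuses. With $w=\max_iw_i$, put

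$$S=S_0+w(\kappa S_1+\kappa^2S_2+\kappa^3S_3).$$

Changing at most three registers changes $S_0$ by $O(w)$, and $S_1$ and $S_2$ by $O(1)$. We can therefore fix an absolute integer $\kappa$ such that *maximising $S$ over at most three registers means maximising $(S_3,S_2,S_1,S_0)$ lexicographically*.

Finally, for parameters $\lambda>0$ and $p\in(0,1/2]$, let

$$\pi(x)\propto\omega(x)e^{\lambda S(x)},\qquad\omega(x)=p^{\#\text{ready}}(1-p)^{\#\text{idle}}. \tag{2}$$

We also allow $p=1$, in which case the idle mode is deleted and $\omega=1$. The distribution (2) is a positive pairwise MRF on the grid, of strength $O(\lambda w+\log(1/p))$.

## 3 THEORETICAL ANALYSIS

For large $\lambda$, each sampler behaves like its *greedy version*. This draws each update from the conditional maximisers of $S$, with probabilities proportional to $\omega$.

Indeed, a true update conditioned on choosing a maximiser is a greedy update. Since $S$ is integer-valued and each updated component contains at most one register $u$, a component with at most $Q$ joint states fails to choose a maximiser with probability at most $Qe^{-\lambda}/p$. A union bound gives the following.

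**Lemma 1** *Suppose there are $R$ registers and every updated component has at most $Q$ joint states. Then a sampler and its greedy version can be coupled to agree for $t$ sweeps, except with probability at most $tRQe^{-\lambda}/p$.*

We first describe single-site updates. Call a register *burnt* once it and one of its neighbours have been dead simultaneously.

**Proposition 1** *Run greedy PG from any initial state.*

*(i) A burnt register stays dead, and its neighbours are burnt by the end of the next sweep. One sweep after all registers are burnt, the state is $x^\dagger$, and it remains so.*

*(ii) Fix a watchdog. Suppose that none of $a,b,v$ is burnt when $u$ is updated in a sweep $t\ge2$. Then, given the past, this update leaves $u$ idle with probability at most $1-p$. If it does not leave $u$ idle, one of $a,b,v$ is burnt by the end of sweep $t+2$.*

**Proof:** See appendix.

TS can turn a heavy wheel as a whole. To measure how long it can keep doing so, assign each link one of three types, each with a map $F_i$:

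- a *shaft* has $\rho_i=1$ and $F_i(h)=h$;
- a *gear* has $\rho_i=2$ and $F_i(h)=\lfloor h/2\rfloor$;
- a *spring* has $\rho_i=1$ and $F_i(h)=\max(h-1,0)$.

For integers $\tau\ge0$, put $H_1(\tau)=\tau$ and $H_{i+1}(\tau)=F_i(H_i(\tau))$. A train has *capacity* $T$ if $H_{L+1}(\tau)=0$ for all $\tau<T$. Let $x^0$ be the state in which all wheel registers equal $0$, every $u$ equals $(0,\text{ready})$, and every $v$ equals $1$.

**Proposition 2** *Suppose that every train has capacity $T$ and that all links preceding a watched wheel are shafts. Suppose also that either $p=1$ or each train has just one watchdog. Run greedy TS from $x^0$, and call a sweep a* tick *of a train if that train's watchdogs are ready when the sweep begins.*

*As long as no train has had more than $T$ ticks, no register dies, and each sweep leaves each $u$ ready with probability $p$, independently of the past.*

**Proof:** See appendix.

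A long train with watchdogs all along it gives our main result.

**Theorem 1** *There is an absolute constant $q$ such that the following hold for all large $n$ and every two-tree partition of the grid.*

*(a) There is an MRF with at most $q$ states per node for which*

$$t_{PG}\le14\ \text{ for every scan order},\qquad t_{TS}\ge2^{cN}.$$

*(b) There is an MRF with at most $q$ states per node for which $t_{PG}\le C\log N$ for every scan order, and which has a node $i\in W_1$ and a set $E$ of its states with the following property. We have $\pi(x_i\in E)\ge1-1/N$, but TS started from a uniformly random configuration satisfies*

$$\Pr\big(X_i^{(t)}\in E\big)\le1/N\qquad\text{for all }1\le t\le2^{cN}.$$

**Proof:** See appendix.

Rao-Blackwellisation does not help in part (b). Its $t$-th term, $\pi(x_i\in E\mid X_{W_2}^{(t-1)})$, has expectation $\Pr(X_i^{(t)}\in E)$. For exponentially many sweeps, the estimate of a belief close to one therefore has expectation close to zero.

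The potentials in Theorem 1 are very strong. Many short trains that tick rarely give a separation at moderate strength.

**Theorem 2** *There is an absolute constant $q$ such that, for all large $n$, every two-tree partition and every $\beta$ with $C\log^2N\le\beta\le2^{cN}$, there is an MRF of strength $\beta$ with at most $q$ states per node for which*

$$t_{PG}\le CN\ \text{ for every scan order},\qquad t_{TS}\ge\frac{c\,\beta N^2}{\log(\beta N)}.$$

**Proof:** See appendix.

Neither separation can be improved by much. The next bound follows from standard spectral arguments.

**Theorem 3** *For every positive pairwise MRF on the grid and every two-tree partition,*

$$t_{TS}\le C\,t_{CB}\cdot\min\big\{1+\log(1/\pi_{\min}),\ |\Omega|^2\big\}.$$

**Proof:** See appendix.

With at most $q$ states per node and strength $\beta$, we have $|\Omega|\le q^N$ and $\log(1/\pi_{\min})\le N\log q+6\beta N$. Fix a sufficiently large constant $q$ and any two-tree partition. The three theorems then give

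$$\sup_{\text{all MRFs}}\frac{t_{TS}}{t_{CB}}=2^{\Theta(N)},\qquad\quad
\frac{c\,\beta N}{\log(\beta N)}\le\sup_{\text{strength }\beta}\frac{t_{TS}}{t_{CB}}\le C\beta N,$$

where the second statement holds in the range of Theorem 2. Theorem 3 also shows that exponentially large log-potentials are necessary in Theorem 1.

The exponential slowdown can occur even when maximal correlation strictly favours TS. Let $\gamma_{TS}$ and $\gamma_{CB}$ be the maximal correlations between the two blocks of each sampler. Inequality (6) in the appendix gives $\gamma_{TS}^2\le1-1/140$ for the MRF of Theorem 1(a). Add two unbiased binary registers on adjacent nodes of $W_1$, interacting only with each other, with squared correlation $1-1/200$. TS resamples this pair exactly, so $\gamma_{TS}$ is unchanged, whereas $\gamma_{CB}^2\ge1-1/200$. We now have $\gamma_{TS}<\gamma_{CB}$, and still $t_{CB}=O(1)$ and $t_{TS}\ge2^{cN}$.

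## 4 A WORKED EXAMPLE

Take one train with three wheels and three gears, a watchdog on the first wheel, and $p=1$. Let $h_i$ be the total rotation of wheel $i$. Greedy TS from $x^0$ follows rule (4) of the appendix, which gives the values below.

| sweep | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | … | 14 | 15 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $h_1$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | … | 14 | 14 |
| $h_2$ | 0 | 1 | 1 | 2 | 2 | 3 | 3 | 4 | … | 6 | 6 |
| $h_3$ | 0 | 0 | 1 | 1 | 1 | 1 | 2 | 2 | … | 2 | 2 |

The register $v$ records the previous phase of the first wheel. In sweep 15 that wheel fails to turn, so $\bar v=\bar a$ and the alarm is raised. Each additional gear doubles the capacity of the train. Under single-site updates, by contrast, $a$ and $b$ hold each other in place, and the alarm is raised within three sweeps however long the train is.

## 5 CONCLUSION

Replacing single-site updates by exact tree updates can turn a constant mixing time into an exponential one, and this can happen for every two-tree partition of a large grid. Theorems 1 and 3 give the order of the exponent. Theorems 2 and 3 give the dependence on the strength of the potentials, up to one logarithm.

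These are worst-case results. The alphabet is bounded but large, and the MRF is designed for the given partition. We do not treat samplers that choose a new partition at random in each sweep. We also leave open whether $t_{TS}/t_{CB}$ can grow with $N$ when $\beta$ is fixed.

## APPENDIX: PROOFS

We use three rules for the greedy update of a single register.

**(R1)** A register with a dead neighbour dies. A wheel register or a register $v$ with no dead neighbour is alive after its update. Indeed, with $d$ dead neighbours, dying changes $S_3$ by $5d$ for a register $u$ and by $5d-4$ for any other register.

**(R2)** If $u$ is ready, $v$ takes the phase $\bar u$. If $u$ is idle, $v$ takes some other phase. This follows from the table for $\eta$.

**(R3)** If $a$ and $v$ are alive, $u$ takes the phase $\bar a$. Its mode is alarm if $\bar v=\bar a$. Otherwise it is ready with probability $p$ and idle with probability $1-p$.

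To see (R3), note that $S_3$ and $S_2$ do not depend on $u$ here. The score $S_1$ permits only the states of phase $\bar a$ and the state $(\bar a-1,\text{ready})$. The latter contributes at most $-1$ to $S_0$, while $(\bar a,\text{ready})$ contributes at least $0$. The table and $\omega$ then determine the mode.

**Proof of Proposition 1:** By (R1), two adjacent dead registers keep each other dead, and each of their neighbours dies at its next update. Once all registers are burnt, $S_3$ and $S_1$ send each $u$ to $(0,\text{alarm})$. This proves (i).

For (ii), consider the period during which none of $a,b,v$ is burnt. By (R1), each update of one of them in this period leaves it alive. By $S_2$, an update of $a$ copies the phase of $b$. An update of $b$ copies the phase of $a$, because the edge $ab$ is counted twice. So, from the end of sweep 1 to the end of the period, all three registers are alive and $\bar a$ is constant.

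By (R3), the update of $u$ in sweep $t$ gives it phase $\bar a$ and leaves it idle with probability at most $1-p$. Suppose it is not idle, and that the period lasts until the end of sweep $t+2$. Between consecutive updates of $u$ there is exactly one update of $v$. If $u$ is in alarm mode, that update burns $v$. If $u$ is ready, then $v$ takes phase $\bar a$ by (R2), so $u$ enters alarm mode in sweep $t+1$ by (R3), and the next update of $v$ burns it. Either way the period ends by the end of sweep $t+2$, a contradiction. ∎

**Proof of Proposition 2:** Call a state *running* if it has the following properties.

- All registers are alive.
- For each train there are integers $h_1,\dots,h_L$, with $h_{L+1}=0$, such that all registers of wheel $i$ have phase $h_i\bmod10$ and

$$-1\le h_i-\rho_ih_{i+1}\le2\qquad(1\le i\le L). \tag{3}$$

- Every watchdog has $\bar u=\bar a$.

The state $x^0$ is running. In a running state, (1) gives $\sum_iw_is_i=\sum_ih_i$ for each train.

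*The update of a wheel.* The components in $W_1$ are the heavy wheels and the registers $v$. The components in $W_2$ are single registers. Consider updating wheel $i$ when all registers are alive, the heights satisfy (3), and the wheel's watchdog, if any, has $\bar u=\bar a$.

Killing $d\in\{1,2,3\}$ of its registers changes $S_3$ by at most $5(d-1)-4d<0$, so the wheel stays alive. Its current value incurs no penalty in $S_2$ or $S_1$. Hence its new value has a common phase, breaks no link, and keeps its watchdog in step.

Lift such a phase to the unique integer $h'$ with $h'-\rho_ih_{i+1}\in[-1,2]$. Then $|h'-h_i|\le3$. If $i>1$, it follows that $h_{i-1}-\rho_{i-1}h'\in[-7,8]$. An integer in this range is congruent modulo 10 to an element of $[-1,2]$ only if it lies in $[-1,2]$. So the phases that break no link correspond exactly to the integers $h'$ that preserve (3). Similarly, the watchdog is in step exactly when $h'=h_i$, or when $u$ is ready and $h'=h_i+1$.

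Up to a constant, $S_0$ equals $3h'$, less $2$ if a watched wheel moves. The update therefore takes the largest permitted value:

$$h_i\leftarrow\min\Big\{\rho_ih_{i+1}+2,\ \ \Big\lfloor\frac{h_{i-1}+1}{\rho_{i-1}}\Big\rfloor,\ \ h_i+\mathbb I[u\text{ is ready}]\Big\}. \tag{4}$$

The second term is absent if $i=1$, and the third is absent if the wheel is not watched. Heights never decrease.

*The invariant.* We show by induction over sweeps that the state is running and that, for a train which has had $\tau\le T$ ticks,

$$h_i\ge H_i(\tau)\ \text{ for all }i\le L,\qquad h_i=\tau\ \text{ for watched wheels}. \tag{5}$$

This holds at $x^0$. The three types of link all give

$$\rho_iH_{i+1}(\tau)\le H_i(\tau)\le\rho_iH_{i+1}(\tau)+1,\qquad H_i(\tau)\le H_i(\tau+1)\le H_i(\tau)+1 .$$

By hypothesis, watched wheels have $H_i(\tau)=\tau$, and all watchdogs of one train have the same mode.

Suppose a sweep is a tick and $\tau<T$, so that $h_{L+1}=0=H_{L+1}(\tau)$. When wheel $i$ is updated,

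$$\rho_ih_{i+1}+2\ge H_i(\tau)+1\ge H_i(\tau+1),$$

and, if $i>1$,

$$h_{i-1}+1\ge H_{i-1}(\tau+1)\ge\rho_{i-1}H_i(\tau+1).$$

Thus (4) yields (5) with $\tau+1$ in place of $\tau$. In particular, every watched wheel advances by one, while by (R2) its register $v$ takes the old phase.

If the sweep is not a tick, the watched wheel stays in place and (5) persists. By (R2), $v$ takes a phase different from that of the wheel.

In both cases $\bar v\ne\bar a$ when $u$ is updated. By (R3), $u$ stays alive, takes phase $\bar a$, and is ready with probability $p$. The new state is running. ∎

In the next two proofs we use a simple fact. Suppose that, from every start, a sampler is at a given state $x^*$ after $t$ sweeps with probability at least $1-\epsilon$. Stationarity gives $\pi(x^*)\ge1-\epsilon$, and so the distance to $\pi$ after $t$ sweeps is at most $\epsilon$.

**Proof of Theorem 1(a):** Take $p=1$. Lay one train along pieces $1,\dots,M$ and then back along the same pieces in reverse, so that $L=4M-1$. Watch the $M$ heavy wheels of the outward journey. Make the first $2M-2$ links shafts and the remaining $2M+1$ links gears. The train has capacity $T=2^{2M+1}$. For each $j<M$, add a fuse from the outward light wheel at $e_j'$ to the first register of the returning heavy wheel on piece $j$. For $j=M$ this edge is already a link. The walk visits each node a bounded number of times, so the alphabet is bounded.

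From the register $a$ on piece $j$, the outward light wheel at $e_j'$ is at distance at most 3. The registers of the returning heavy wheel on piece $j$ are at distance at most 6, and the light wheel after it is at distance at most 7. Hence every register is within distance 7 of some $a$, and within distance 9 of each of the corresponding $a,b,v$.

Run greedy PG from any state. By Proposition 1(ii), every watchdog has one of $a,b,v$ burnt by the end of sweep 4. By Proposition 1(i), all registers are burnt after sweep 13, and the state is $x^\dagger$ after sweep 14. By Proposition 2, greedy TS from $x^0$ has no dead register for $T$ sweeps.

Choose $\lambda$ so that the error in Lemma 1 over $T$ sweeps is at most $1/10$. Then $t_{PG}\le14$ and $\pi(x^\dagger)\ge9/10$. At every time $t\le T$, TS from $x^0$ is at $x^\dagger$ with probability at most $1/10$. Hence $t_{TS}>T\ge2^{cN}$. ∎

**Proof of Theorem 1(b):** We add binary registers to the preceding model so that TS itself winds up the clock.

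Let $\ell\le2N$ be the length of the closed walk around $W_1$, with positions taken modulo $\ell$. Put $k=2\lceil3\log_2N\rceil$. For each multiple $j$ of $k$ in $[0,\ell)$, lay a path of registers $r_1,\dots,r_{2k}$ along positions $j-k,\dots,j+k-1$. Whenever $l\le k$ and $r_l$ lies on an exposed node, join it to a new *token* $y$ on a neighbouring node of $W_2$. Each path has at least $k/2$ tokens.

The second halves of these paths cover the walk. We can therefore join each original register $z$ in $W_1$ to a second-half register $r(z)$ on an adjacent node. Each node still holds a bounded number of registers. Let $z^0$ be the value of $z$ in $x^0$, and let $r(y)$ be the neighbour of a token $y$. Replace $S$ by $S+U$, where

$$U=-\sum r_l-B_1\sum_z r(z)\,\mathbb I[z\ne z^0]-B_2\Big(\sum r_l(1-r_{l+1})+\sum_y y\,(1-r(y))\Big)-B_3\sum_y y .$$

The unlabelled sums run over all paths. Choose the integers $B_1,B_2,B_3$ in turn, each larger than the total oscillation of $S$ plus all preceding terms.

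Under greedy PG, all tokens are $0$ from the end of sweep 1 onwards. Suppose the predecessor and the token of $r_l$, where present, are $0$. Then the terms involving $r_l$ vanish at $r_l=0$ and have a negative sum at $r_l=1$. By induction, all new registers are permanently $0$ after $2k+1$ sweeps. Fourteen further sweeps bring the original registers to $x^\dagger$.

Now start greedy TS from a uniform configuration. With probability at least $1-\ell2^{-k/2}\ge1-2/N^2$, every path has a token equal to $1$. Assume this.

The first update of $W_1$ makes the $B_2$ terms vanish, since setting every $r_l=1$ would do so. This forces all second halves to equal $1$. The $B_1$ terms then force $z=z^0$ for every original register in $W_1$.

The update of $W_2$ sets all tokens to $0$. It updates the original registers of $W_2$ according to $S$ alone, and its outcome does not depend on their previous values. By (4) and (R3), the result is a running state that satisfies (5) with $\tau=0$.

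From then on the tokens are $0$. So $U\le0$, with equality exactly when all $r_l=0$. Each later update of $W_1$ therefore sets all $r_l=0$ and maximises $S$. The induction in Proposition 2 applies, and no register is dead at the end of any of the sweeps $1,\dots,T$.

Apply Lemma 1 to the score $S+U$, with $Q=|\Omega|$ and $\lambda$ large enough to make the error over $T$ sweeps at most $1/N^2$. The theorem follows on taking $i$ to be the node of some register $a$, and $E=\{a=\dagger\}$. ∎

**Proof of Theorem 2:** For a large absolute constant $C_0$, set

$$\lambda=6\log(\beta N),\qquad k=\Big\lfloor\log_2\frac{\beta}{C_0\lambda}\Big\rfloor,\qquad J=\Big\lfloor\frac Mk\Big\rfloor,\qquad p=\frac1{JN}.$$

With suitable constants in the range of $\beta$, we have $2^k\ge2\log_2N$ and $k\le M$. In particular, $Jk\ge M/2$.

Lay $J$ trains one after another, each on $k$ pieces. Each has $2k$ wheels, with $k$ gears followed by $k$ springs. Watch the first wheel of each train. Join the last wheel of each train to the first register of the next by a fuse. The register graph is connected and has $R=O(N)$ vertices.

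Since $H_{2k+1}(\tau)=\max(\lfloor\tau/2^k\rfloor-k,0)$, each train has capacity $T=k2^k$. By (1), $w\le2^{k+1}+k$. Also $\log(1/p)\le\lambda$. The strength is therefore $O(\lambda2^k)$, which is at most $\beta$ when $C_0$ is large.

Run greedy PG from any state. If nothing is burnt by the end of sweep $3N+3$, then by Proposition 1(ii) all $3JN$ updates of the registers $u$ in sweeps $2,\dots,3N+1$ gave the idle mode. This has probability at most $(1-p)^{3JN}\le e^{-3}$. Otherwise, by Proposition 1(i), the state is $x^\dagger$ after $R+1$ further sweeps.

Run greedy TS from $x^0$ for $t=\lfloor T/(6p)\rfloor$ sweeps. By Proposition 2, no register dies unless some train has more than $T$ ticks. The first sweep is a tick, and each later sweep is one with probability $p$. So this event has probability at most

$$J\binom tTp^T\le J\Big(\frac{etp}{T}\Big)^T\le J2^{-T}=o(1).$$

Here $t=O(\beta N^2)$, $Q=O(1)$ and $1/p=O(N^2)$. The error in Lemma 1 is thus $O(\beta N^5e^{-\lambda})=o(1)$ for both samplers. For large $N$ we obtain $t_{PG}=O(N)$ and $\pi(x^\dagger)\ge9/10$. It follows that

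$$t_{TS}>t=\Big\lfloor\frac{k2^kJN}{6}\Big\rfloor\ge\frac{c\,\beta N^2}{\log(\beta N)}.\qquad∎$$

**Proof of Theorem 3:** For a set $A$ of nodes, let $P_A$ be conditional expectation given the variables outside $A$. It is an orthogonal projection in $L^2(\pi)$.

Under TS, the variables $x_{W_2}$ form a reversible Markov chain. Its operator is the positive semidefinite operator $K=P_{W_1}P_{W_2}P_{W_1}$, restricted to the range of $P_{W_1}$. Its spectral gap is

$$g=1-\gamma_{TS}^2=\min\big\{\|f-P_{W_2}f\|^2:\ f=P_{W_1}f,\ \mathbb E_\pi f=0,\ \|f\|=1\big\}.$$

If there is no such $f$, then TS mixes in one sweep and there is nothing to prove. Define $g'$ in the same way for CB, with $g'=1$ in the degenerate case.

*Comparison of the gaps.* The nodes of a colour class $V_j$ are conditionally independent given the other class. So $P_{V_j}$ is the product of the commuting projections $P_{V_j\cap W_1}$ and $P_{V_j\cap W_2}$. Consequently

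$$I-P_{V_j}\preceq(I-P_{V_j\cap W_1})+(I-P_{V_j\cap W_2})\preceq(I-P_{W_1})+(I-P_{W_2}).$$

A minimiser $f$ for $g$ therefore satisfies $\|f-P_{V_j}f\|^2\le g$ for $j=1,2$. Put $f'=P_{V_1}f$. Then $\|f'\|^2\ge1-g$ and

$$\|f'-P_{V_2}f'\|\le\|f-P_{V_2}f\|+\|f-f'\|\le2\sqrt g.$$

Hence $g'(1-g)\le4g$, and so $g'\le5g$.

If $g'<1$, then $1-g'$ is an eigenvalue of the CB kernel with a mean-zero eigenfunction. Evaluating this eigenfunction where its modulus is largest gives $(1-g')^{t_{CB}}\le1/2$. In all cases $g'\ge1/(2t_{CB})$, and therefore

$$g\ge\frac1{10\,t_{CB}}. \tag{6}$$

*The first bound.* Let $\mu$ be the law of $x_{W_2}$ under $\pi$. The usual spectral estimate (Levin and Peres 2017, Chapter 12) gives

$$\|K^t(z,\cdot)-\mu\|_{TV}\le\frac{e^{-gt}}{2\sqrt{\mu(z)}}. \tag{7}$$

The full state after $t+1$ sweeps depends on the past only through $x_{W_2}$ after $t$ sweeps, so its distance to $\pi$ obeys the same bound. Since $\mu(z)\ge\pi_{\min}$, inequalities (6) and (7) give the first bound.

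*The second bound.* Let $D=|\Omega|$, and choose $z^*$ with $\mu(z^*)\ge1/D$. If $f(z^*)=0$, the Cauchy–Schwarz inequality gives $\operatorname{var}_\mu f\ge\mu(z^*)\|f\|^2$. Hence $\langle f,(I-K)f\rangle\ge(g/D)\|f\|^2$.

The Green matrix $\Gamma$ of the chain killed at $z^*$ therefore has eigenvalues at most $D/g$. From any $z$, the expected time to hit $z^*$ is

$$\sum_{z'}\Gamma(z,z')\le\sum_{z'}\Gamma(z',z')\le D^2/g.$$

So the chain hits $z^*$ within $8D^2/g$ steps with probability at least $7/8$. By (7), at all times at least $g^{-1}\log(4\sqrt D)$ after the hit, its law is within $1/8$ of $\mu$. Thus $t_{TS}=O(D^2/g)$, and (6) completes the proof. ∎

## References

Ding, J. and Peres, Y. (2013). Sensitivity of mixing times, *Electronic Communications in Probability* **18**.

Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics, arXiv:2410.11136.

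Hamze, F. and de Freitas, N. (2004). From fields to trees, *Uncertainty in Artificial Intelligence*. arXiv:1207.4149.

He, B., De Sa, C., Mitliagkas, I. and Ré, C. (2016). Scan order in Gibbs sampling: models in which it matters and bounds on how much, *Advances in Neural Information Processing Systems*. arXiv:1606.03432.

Hermon, J. (2018). On sensitivity of uniform mixing times, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **54**.

Holroyd, A. E. (2011). Some circumstances where extra updates can delay mixing, arXiv:1101.4690.

Kaznatcheev, A., Cohen, D. A. and Jeavons, P. G. (2020). Representing fitness landscapes by valued constraints to understand the complexity of local search, *Journal of Artificial Intelligence Research* **69**. arXiv:1907.01218.

Kaznatcheev, A. and Vazquez Alferez, S. (2025). Greed is slow on sparse graphs of oriented valued constraints, arXiv:2506.11662.

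Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd edn, American Mathematical Society.

Mak, X. and Hobert, J. P. (2026). Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants, arXiv:2601.06745.

Roberts, G. O. and Rosenthal, J. S. (2015). Surprising convergence properties of some simple Gibbs samplers under various scans, *International Journal of Statistics and Probability* **5**.

Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler, *Journal of the Royal Statistical Society B* **59**(2): 291–317.

Selby, A. (2014). Efficient subgraph-based sampling of Ising-type models with frustration, arXiv:1409.3934.
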